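# A Cube-Root Law for Calibration with Calendar Checking Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider forecasting $T$ adversarial binary outcomes, with performance measured by the largest cumulative bias over $N$ checking rules. For *calendar rules*, which are sets of rounds known in advance, we show that the minimax bias lies between $D/2$ and $O((TD)^{1/3}\log^{5/6}(2N))$, where $D$ is the hereditary discrepancy of the family. Both bounds are attained up to logarithmic factors. Hence a calendar family of polynomial size can be calibrated polynomially faster than $\sqrt T$ if and only if $D$ is polynomially smaller than $\sqrt T$. The upper bound extends to forecast-independent rules that read a context from a finite set, provided the contexts have bounded density with respect to known distributions. In these settings every class of VC dimension $d\ge1$ has bias $\tilde O(T^{1/2-1/(2d+4)})$, and the forecaster can be classically calibrated at the same time. The strategies are defined by backward induction and are not claimed to be efficient.

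## 1 Introduction

Suppose a weatherman is told in advance how he will be audited. His rain probabilities must add up to about the number of rainy days over the even days, over the Mondays, over each summer, and over a long list of other sets of dates. Such tests are the simplest *checking rules* [24]. If rain were decided by a fair coin and he announced the true probability, his error after $T$ days would be of order $\sqrt T$. In fact he knows nothing about the weather, which may be chosen to embarrass him. How well can he do?

Foster, Rakhlin, Sridharan and Tewari [12] asked which measure of complexity of a family of checking rules determines the attainable rate. Their method compares the forecaster with one who knows the probabilities. It gives error $O(\sqrt{T\log N})$ for $N$ rules, and similar bounds in terms of covering numbers. Later algorithms for unbiased prediction and multiaccuracy attain this rate [23, 11, 20]. The order $\sqrt T$ is necessary for rules that look at the current forecast [12, Lemma 15].

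That lower bound does not apply to a list of dates. For very short lists one can beat it by treating each cell of the Venn diagram separately (compare [9]), at a cost of $2^N$. To our knowledge, no bound below $\sqrt T$ was known for general lists of more than logarithmic length, or for general Vapnik-Chervonenkis classes.

We show that the possibility of beating $\sqrt T$ is governed by *hereditary discrepancy*. Let $\mathcal V_T$ be the minimax cumulative error of a family of $N$ calendar rules with hereditary discrepancy $D$. Then

$$
\frac D2\;\le\;\mathcal V_T\;\le\;C\,(TD)^{1/3}\log^{5/6}(2N).\tag{1}
$$

For every order of $D$ between $1$ and $\sqrt T$, each inequality is tight up to logarithmic factors (Theorems 8 and 14). Our general bound also has the following consequences for calendar rules.

- The worst-case rate for $N$ rules is $N^{1/6}T^{1/3}$, up to a factor $\sqrt{\log N}$, whenever $\log_2T\le N\le T$.
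- Thresholds, or boxes in a fixed dimension, applied to covariates known in advance have worst-case rate $\tilde\Theta(T^{1/3})$.
- Every class of VC dimension $d\geq 1$ has rate $\tilde O(T^{1/2-1/(2d+4)})$.
- These rates are compatible with classical calibration. For boxes, a single forecaster has bias $\tilde O(T^{1/3})$ and $\ell_1$ calibration error $\tilde O(T^{2/3})$. The latter is the classical rate [13], although calibration alone can be done somewhat faster [10].

The upper bounds also hold for random and smoothed contexts with known reference distributions. They extend, with a factor depending on the number of states, to rules that read a finite summary of the history. The outcomes are always fully adversarial.

The problem is related to online vector balancing. If the vectors are chosen adaptively, $\sqrt T$ is optimal already in the plane [25], and $O(\sqrt T)$ is attainable for set systems of finite Littlestone dimension [3]. If they are chosen obliviously, random signs with a suitable bias give logarithmic discrepancy [4, 18]. Forecasting lies between these models. The vectors are known, but Nature can cancel any intended correction by producing the outcome that was forecast. Cube-root rates have also been studied in the carpool problem [1, 6], where they depend on the vectors being edges of a graph. Our vectors are arbitrary.

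Like [12], we work directly with the value of the game. We allow the forecaster to hand a round over to a standard algorithm at a fixed price. The resulting value function is convex, so on each line in the direction of the next vector the price is paid only on a short segment. We then average the value function over a wide Gaussian, which gives these segments little mass. Backward induction on convex objects, tracked by a Gaussian measure, goes back to Banaszczyk [5] and is used for online balancing in [18]. The shift-stability estimate is the one familiar from following the perturbed leader [17].

Some questions remain open. We do not give an efficient algorithm. For halfspaces in $\mathbb R^d$, $d\ge2$, and for arithmetic progressions, we beat $\sqrt T$ by a polynomial factor, but our upper and lower exponents do not match.

## 2 Notation

We write $[T]=\{1,\dots,T\}$ and assume $T\ge2$. The norm $\|\cdot\|$ is the maximum norm on $\mathbb R^N$, and $L=\log(2N)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides factors polylogarithmic in the horizon and the number of contexts. Rademacher variables are denoted by $\epsilon,\epsilon_j$, and $\mathrm{TV}$ is total variation distance.

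For a matrix $A$ with $N$ rows and columns $a(z)$, the hereditary discrepancy is

$$
\operatorname{herdisc}(A)=\max_J\ \min_{\sigma\in\{\pm1\}^J}\Big\|\sum_{z\in J}\sigma_z\,a(z)\Big\|,
$$

where $J$ ranges over sets of columns. The factorization norm $\gamma_2(A)$ is the least $\gamma$ such that $A=XY$, where the rows of $X$ have Euclidean norm at most $\gamma$ and the columns of $Y$ have Euclidean norm at most $1$. It is at most the largest Euclidean norm of a column of $A$.

We use two known facts. By Matoušek, Nikolov and Talwar [22],

$$
\gamma_2(A)/L\ \lesssim\ \operatorname{herdisc}(A)\ \lesssim\ \sqrt L\,\gamma_2(A).\tag{2}
$$

By Lee, Shraibman and Špalek [19],

$$
\gamma_2(A)=\max_{\mu,\nu}\big\|\operatorname{diag}(\mu)^{1/2}A\operatorname{diag}(\nu)^{1/2}\big\|_{*},\tag{3}
$$

where $\mu,\nu$ are probability vectors and $\|\cdot\|_*$ is the sum of the singular values.

## 3 The Setting

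Let $\mathcal Z$ be a finite set of contexts. The forecaster knows distributions $\lambda_1,\dots,\lambda_T$ on $\mathcal Z$ and a number $M\ge1$. Let $\mathcal P_t$ be the set of distributions $P$ with $P\le M\lambda_t$ pointwise.

On round $t=1,\dots,T$:

- Nature chooses $P_t\in\mathcal P_t$, and a context $z_t\sim P_t$ is revealed;
- the forecaster chooses a distribution $q_t$ on $[0,1]$;
- Nature, knowing $q_t$, chooses an outcome $x_t\in\{0,1\}$;
- the forecast $f_t\sim q_t$ is drawn, and $f_t$ and $x_t$ are revealed.

All choices may depend on the past. More than two outcomes are treated in Section 5.6.

**Definition 1.** A *context rule* is a function $c:\mathcal Z\to[-1,1]$. We identify a family $\zeta$ of $N$ context rules with the matrix $A$ whose columns are $a(z)=(c(z))_{c\in\zeta}$. The error and the value of the game are

$$
\mathbf R_T(\zeta)=\Big\|\sum_{t=1}^Ta(z_t)(x_t-f_t)\Big\|,\qquad
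\mathcal V_T(\zeta)=\inf_{\text{forecaster}}\ \sup_{\text{Nature}}\ \mathbb E\,\mathbf R_T(\zeta).
$$

Errors are cumulative, so they should be divided by $T$ for comparison with [12]. A rule is *binary* if it takes values in $\{0,1\}$.

**Example 1 (calendar rules).** Take $\mathcal Z=[T]$ and $M=1$, and let $\lambda_t$ be the point mass at $t$. A binary rule is then a set of rounds. This covers any class of functions applied to covariates that are known in advance.

**Example 2 (random contexts).** Take $\lambda_t=\lambda$ for all $t$. For $M=1$ the contexts are i.i.d. For $M>1$ they are chosen by the smoothed adaptive adversary of [14].

**Example 3 (summaries of the history).** Take $\mathcal Z=[T]\times\mathcal Y$ and $M=|\mathcal Y|$, and let $\lambda_t$ be uniform on $\{t\}\times\mathcal Y$. Nature can then select any element of $\mathcal Y$. Upper bounds for this game apply to rules that depend on time and on a common $\mathcal Y$-valued function of the history.

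**Definition 2.** A *forecast-based rule* is any $[-1,1]$-valued function of the history, the current context and the current forecast. For a family $\xi$ of such rules, $\mathbf R_T(\xi)$ is the largest absolute value, over $c\in\xi$, of the sum of the residuals $x_t-f_t$ weighted by $c$.

## 4 General Upper Bound on the Value

Fix $p\ge0$. For a convex function $\Omega$ on $\mathbb R^N$ and a vector $a$, put

$$
(\mathcal T_a\Omega)(s)=\max_{|o|\le p}\ \min_{f\in[0,1]}\ \max_{x\in[0,1]}\big[\Omega(s+(x-f)a)+o\,(x-f)\big].
$$

The offset $o$ will be used to accommodate forecast-based rules. Define

$$
\Omega_T^p=\|\cdot\|,\qquad
\Omega^p_{t-1}(s)=\max_{P\in\mathcal P_t}\mathbb E_{z\sim P}\,(\mathcal T_{a(z)}\Omega^p_t)(s).
$$

Maxima, averages and partial minimization of a jointly convex function all preserve convexity. Hence each $\Omega_t^p$ is convex. It is also 1-Lipschitz in $s$ and nondecreasing in $p$. The lemmas of this section are proved in Section 7.

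**Lemma 1.** *We have $\mathcal V_T(\zeta)=\Omega_0^0(0)$. Some deterministic forecaster guarantees $\mathbb E\,\mathbf R_T(\zeta)\le\mathcal V_T(\zeta)$ even if the outcomes may be any points of $[0,1]$. For calendar rules, this forecaster has $\mathbf R_T(\zeta)\le \mathcal V_T(\zeta)$ on every sequence in $[0,1]^T$.*

Now let $p>0$. A forecast $f$ confines the residual $x-f$ to the interval $[-f,1-f]$, which has length one. In an auxiliary game we let the forecaster choose a shorter interval $[-u,v]$, at a price $p$ per unit of missing length:

$$
(\mathcal D_a\Phi)(s)=\max_{|o|\le p}\ \min_{\substack{u,v\ge0\\u+v\le1}}\Big\{\max_{r\in[-u,v]}\big[\Phi(s+ra)+o\,r\big]+p\,(1-u-v)\Big\}.
$$

For convex $\Phi$ the inner maximum is attained at $-u$ or $v$, so the expression in braces is jointly convex in $(s,u,v)$. Thus $\mathcal D_a$ preserves convexity. It also preserves the Lipschitz bound, is monotone, commutes with adding constants, and satisfies

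$$
\Phi\le\mathcal D_a\Phi\le\Phi+p.\tag{4}
$$

Let $\Phi_T=\|\cdot\|$ and $\Phi_{t-1}(s)=\max_{P\in\mathcal P_t}\mathbb E_{z\sim P}(\mathcal D_{a(z)}\Phi_t)(s)$. The price is enough to pay for running exponential weights on the missing parts of the rounds.

**Lemma 2.** $\ \Omega_0^p(0)\le\Phi_0(0)+L/(2p)$.

The next lemma is the main step. At a given state, a round may cost the full price $p$. At a random state it costs much less, provided the law of the state is nearly invariant under a shift by the next column. Any part $e$ of the column for which this fails can be replaced by Rademacher noise.

**Lemma 3.** *Let $\Phi$ be convex and Lipschitz, let $a=b+e$, and let $G$ be an integrable random vector independent of $\epsilon$. For every $s$,*

$$
\mathbb E\,(\mathcal D_a\Phi)(s+G)\ \le\ \mathbb E\,\Phi(s+G+2\epsilon e)+9p\,\mathrm{TV}(G,G+b).
$$

The lemma requires that the column not depend on the state, and this is where knowledge of the $\lambda_t$ enters. For $M>1$ we remove the dependence by rejection sampling, as in [14]. Put

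$$
m=\begin{cases}1,&M=1,\\ \lceil M\log T\rceil,&M>1,\end{cases}
\qquad n=mT,\qquad
\mathcal A_t\Phi=\mathbb E_{z\sim\lambda_t}\mathcal D_{a(z)}\Phi .
$$

In particular, $n=T$ for calendar rules and for i.i.d. contexts.

**Lemma 4.** *For convex $\Phi$ and $P\in\mathcal P_t$, we have $\mathbb E_{z\sim P}\mathcal D_{a(z)}\Phi\le\mathcal A_t^m\Phi+p/T$.*

Let $Z_1,\dots,Z_n$ be independent, with $Z_j\sim\lambda_{\lceil j/m\rceil}$. For a matrix $E$ with columns $e(z)$, define the Rademacher complexity

$$
\operatorname{Rad}(E)=\mathbb E\,\Big\|\sum_{j=1}^n\epsilon_j\,e(Z_j)\Big\|.
$$

**Theorem 5.** *Let $A=B+E$ be any decomposition of the matrix of a family $\zeta$ of context rules, and set*

$$
U=\sqrt L\,\big(n\max\{1,\gamma_2(B)\}\big)^{1/3}+\operatorname{Rad}(E),\qquad p=L/U.
$$

*Then $\mathcal V_T(\zeta)\le\Omega_0^p(0)\le14\,U$.*

**Proof.** Let $\Psi_n=\|\cdot\|$ and $\Psi_{j-1}=\mathcal A_{\lceil j/m\rceil}\Psi_j$. These functions are convex and Lipschitz. Backward induction with Lemma 4 gives $\Phi_0\le\Psi_0+p$.

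Let $G$ be a centered Gaussian vector independent of the $Z_j$ and the $\epsilon_j$, and put $W_j=2\sum_{i\le j}\epsilon_ie(Z_i)$. Write $b(z)$ for the columns of $B$. The context $Z_j$ is independent of $(W_{j-1},G)$. Applying Lemma 3 conditionally on $W_{j-1}$ and $Z_j$ gives

$$
\mathbb E\,\Psi_{j-1}(W_{j-1}+G)\le\mathbb E\,\Psi_j(W_j+G)+9p\max_z\mathrm{TV}(G,G+b(z)).
$$

By Jensen's inequality, $\Psi_0(0)\le\mathbb E\,\Psi_0(G)$. Summing over $j$ and using Lemma 2, we obtain

$$
\Omega_0^p(0)\le\mathbb E\|G\|+2\operatorname{Rad}(E)+9pn\max_z\mathrm{TV}(G,G+b(z))+p+\frac L{2p}.\tag{5}
$$

Let $\gamma=\max\{1,\gamma_2(B)\}$. Factor $B=XY$, with rows of $X$ of Euclidean norm at most $\gamma$ and columns $Y_z$ of Euclidean norm at most $1$. Take $G=\sigma Xg$, where $g$ is standard Gaussian and $\sigma=U/(\gamma\sqrt L)$. Then

$$
\mathbb E\|G\|\le\sigma\gamma\sqrt{2L}=\sqrt2\,U,\qquad
\mathrm{TV}(G,G+b(z))\le\mathrm{TV}(\sigma g,\sigma g+Y_z)\le1/\sigma .
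$$

Since $U^3\ge L^{3/2}n\gamma$, we have $pn/\sigma\le U$ and $p\le U$. The right side of (5) is therefore at most $(\sqrt2+2+9+1+\frac12)U\le14U$. Lemma 1 completes the proof. $\square$

Unbiasedness on context rules does not by itself make the forecasts meaningful as probabilities. The offsets allow us to impose forecast-based rules as well.

**Theorem 6.** *Let $U$ be as in Theorem 5, let $\xi$ be a finite family of forecast-based rules, and let $K=\lceil T^{1/3}\rceil$. Some randomized forecaster with forecasts in $\{0,1/K,\dots,1\}$ guarantees*

$$
\mathbb E\,\mathbf R_T(\zeta)+\frac LU\,\mathbb E\,\mathbf R_T(\xi)\ \lesssim\ U+\frac LU\sqrt{T\log(2|\xi|)}.
$$

*In particular, one forecaster guarantees both*

$$
\mathbb E\,\mathbf R_T(\zeta)\lesssim U
\qquad\text{and}\qquad
\mathbb E\sum_{v}\Big|\sum_{t:f_t=v}(x_t-v)\Big|\lesssim U^2/L .
$$

The proof is in Section 7. Whenever $U=o(\sqrt T)$, this forecaster is calibrated in the classical sense.

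## 5 Families of Checking Rules

We now evaluate Theorem 5 for particular families. The lower bounds mentioned here are proved in Section 6.

### 5.1 Finite Classes of Checking Rules

Take $B=A$ and bound $\gamma_2(A)$ by the largest column norm.

**Corollary 7.** *If at most $s\geq1$ of the $N$ context rules are nonzero at any one context, then*

$$
\mathcal V_T(\zeta)\lesssim s^{1/6}n^{1/3}\sqrt L.
$$

*In particular, any $N$ calendar rules satisfy $\mathcal V_T(\zeta)\lesssim N^{1/6}T^{1/3}\sqrt L$.*

For $\log_2T\le N\le T$, the last bound is tight for binary rules up to the factor $\sqrt L$ (Theorem 14). For a fixed number $N\ge2$ of real-valued calendar rules, the worst-case rate is exactly $\Theta(T^{1/3})$ (Corollary 15).

### 5.2 General Calendar Rules

**Theorem 8.** *Let $\zeta$ be a family of $N$ binary calendar rules with hereditary discrepancy $D$. Then*

$$
D/2\ \le\ \mathcal V_T(\zeta)\ \lesssim\ (TD)^{1/3}L^{5/6}.
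$$

*Consequently, for a sequence of such families with $N$ polynomial in $T$, we have $\mathcal V_T=O(T^{1/2-\alpha})$ for some $\alpha>0$ if and only if $D=O(T^{1/2-\beta})$ for some $\beta>0$.*

**Proof.** The lower bound is Lemma 12. If $A=0$ there is nothing more to prove. Otherwise $D\ge1$, so (2) gives $\max\{1,\gamma_2(A)\}\lesssim LD$. Apply Theorem 5 with $B=A$. $\square$

As an example, let $\zeta$ consist of the axis-parallel boxes on a finite set $\mathcal Z\subset\mathbb R^d$, with $d$ fixed. Replace each coordinate by its rank. Every box is then a disjoint union of $\tilde O(1)$ dyadic boxes, and every point lies in $\tilde O(1)$ dyadic boxes. This factorization gives $\gamma_2(A)=\tilde O(1)$, and hence $\mathcal V_T=\tilde O(n^{1/3})$. By Theorem 6, the $\ell_1$ calibration error can be $\tilde O(n^{2/3})$ at the same time.

### 5.3 Vapnik-Chervonenkis Classes

**Definition 3.** A binary family $\zeta$ has *covering exponent* $d\ge1$, with constant $C_0\ge1$, if the following holds. For every distribution $\nu$ on $\mathcal Z$ and every $\delta\in(0,1]$, there is a subfamily of size at most $C_0\delta^{-d}$ such that each rule of $\zeta$ differs from some member of the subfamily on a set of $\nu$-measure at most $\delta$.

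By Haussler's packing theorem [15], a class of VC dimension $d$ has covering exponent $d$, with $C_0$ depending only on $d$. More generally, for $d>1$ it suffices that the class induce $O(j^d)$ patterns on every $j$ points [21, Lemma 5.14]. Thus thresholds have covering exponent $1$, and halfspaces in $\mathbb R^d$ have covering exponent $d$.

**Theorem 9.** *If $\zeta$ is a family of binary context rules with covering exponent $d$, then*

$$
\mathcal V_T(\zeta)\le C\,n^{\frac12-\frac1{2d+4}}\log(n|\mathcal Z|),
$$

*where $C$ depends only on $d$ and $C_0$. The same bound holds for $U$, for a suitable decomposition.*

**Proof.** Constants in this proof depend on $d$ and $C_0$. Taking $\nu$ uniform and $\delta=1/(2|\mathcal Z|)$ shows that $L\le C\log(2|\mathcal Z|)$.

Fix $\delta\in(0,1]$ and take a cover of size $N_\delta\le C_0\delta^{-d}$ for the distribution $\frac1T\sum_t\lambda_t$. Form $B$ by replacing each row of $A$ with a nearest member of the cover, and let $E=A-B$. Each coordinate of $\sum_j\epsilon_je(Z_j)$ is a sum of independent centered terms bounded by $1$, with total variance at most $n\delta$. Bernstein's inequality gives

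$$
\operatorname{Rad}(E)\lesssim\sqrt{n\delta L}+L.
$$

To bound $\gamma_2(B)$, fix $\mu,\nu$ in (3). Let $s_1\ge s_2\ge\cdots$ be the singular values of $\operatorname{diag}(\mu)^{1/2}B\operatorname{diag}(\nu)^{1/2}$. Their squares sum to at most $1$, and at most $N_\delta$ of them are nonzero.

For an integer $r\ge C_0$, cover $\zeta$ under $\nu$ at scale $(C_0/r)^{1/d}$. Replacing the rows of $B$ with members of this cover gives an approximation of rank at most $r$. Hence

$$
\sum_{j>r}s_j^2\le(C_0/r)^{1/d}.
$$

This also holds trivially for $r<C_0$. By Cauchy-Schwarz, $\sum_{r<j\le2r}s_j\le Cr^{1/2-1/(2d)}$. Summing over the powers of two $r<N_\delta$ and adding $s_1\le1$ yields

$$
\gamma_2(B)\le C\delta^{-(d-1)/2}\log(2/\delta).
$$

Now take $\delta=n^{-1/(d+2)}$. Both $(n\delta^{-(d-1)/2})^{1/3}$ and $\sqrt{n\delta}$ equal $n^{1/2-1/(2d+4)}$, and Theorem 5 applies. $\square$

For $d=1$ the exponent is $1/3$, which is optimal. For halfspaces with $d\ge2$, Corollary 15 gives the lower exponent $\max\{\frac13,\frac12-\frac1{2d}\}$. The worst-case saving in the exponent is therefore $(1+o(1))/(2d)$ as the covering exponent $d$ grows.

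### 5.4 Periodic Checking Rules

The introductory example of [12] is the rule that selects the even rounds. We can impose all rules of this kind at once.

**Corollary 10.** *Let $\zeta$ consist of all residue classes $\{t\in[T]:t\equiv i \pmod q\}$ with $q\le T$. Then*

$$
T^{1/3}/\log T\ \lesssim\ \mathcal V_T(\zeta)\ \lesssim\ T^{3/8}\sqrt{\log T}.
$$

**Proof.** Let $Q=\lceil T^{1/4}\rceil$. Put the rows with $q\le Q$ into $B$ and the other rows into $E$. Each column of $B$ has at most $Q$ ones, so $\gamma_2(B)\le\sqrt Q$. Each row of $E$ has at most $T/Q+1$ ones, so $\operatorname{Rad}(E)\lesssim\sqrt{LT/Q}$. Apply Theorem 5 with $N\le T^2$. The lower bound is in Corollary 15. $\square$

For calendar rules, the guarantee of Lemma 1 holds at every intermediate time, because the sequence can be continued with $x_t=f_t$. Intersecting the rules with all intervals of time therefore at most doubles the value. In particular, Corollary 10 also holds for the family of all arithmetic progressions in $[T]$.

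### 5.5 Checking Rules With Limited Lookback

Suppose that $N$ rules depend on the time and on the last $j$ outcomes. Example 3 applies with $M=2^j$, and Corollary 7 gives error at most

$$
C\,N^{1/6}(2^jT\log T)^{1/3}\sqrt L.
$$

This is polynomially below $\sqrt T$ whenever $4^jN\le T^{1-\alpha}$ for a fixed $\alpha>0$.

### 5.6 More Than Two Outcomes

In the $k$-outcome game of [12], forecasts lie in the simplex $\Delta_k$ and outcomes are its vertices. The error is $\max_{c\in\zeta}\|\sum_tc(z_t)(x_t-f_t)\|_1$.

**Lemma 11.** *For context rules, the value of the $k$-outcome game is at most $2k(k-1)\mathcal V_T(\zeta)$.*

All our upper bounds on $\mathcal V_T$ thus hold for every fixed $k$. The proof is in Section 7.

## 6 Lower Bounds

Throughout this section the rules are calendar rules. We play against the deterministic forecaster of Lemma 1, whose error is at most $\mathcal V_T(\zeta)$ on every sequence in $[0,1]^T$. The resulting bounds on $\mathcal V_T$ apply to all randomized forecasters of binary outcomes.

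**Lemma 12.** $\ \mathcal V_T(\zeta)\ge\operatorname{herdisc}(A)/2$.

**Proof.** Fix $J\subseteq[T]$. For $t\notin J$, let $x_t=f_t$. For $t\in J$, let $x_t=f_t+\sigma_t/2$, where $\sigma_t\in\{\pm1\}$ is chosen so that $x_t\in[0,1]$. Then $\|\sum_{t\in J}\sigma_ta(t)\|\le2\mathcal V_T(\zeta)$. $\square$

The cube root comes from a random walk that is allowed to move only when the calendar visits its current position. Let $h,\ell\ge1$ be integers with $h\ell^3\le T$. Divide the first $h\ell^3$ rounds into $h$ consecutive *blocks*, each consisting of $\ell^2$ *sweeps* of $\ell$ consecutive rounds.

**Lemma 13.** *Let $y(t)$ take each value in $\{0,\dots,\ell-1\}$ once in every sweep. Suppose there is an affine map $w:\mathbb R^h\to\mathbb R^N$ such that*

$$
\langle w(\theta),a(t)\rangle=\theta_i-y(t)\quad\text{for all }t\text{ in block }i,
$$

*and $\|w(\theta)\|_1\le\kappa$ for all $\theta\in[-1,\ell]^h$. Then $\mathcal V_T(\zeta)\ge h\ell^2/(16\kappa)$.*

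**Proof.** Start every $\theta_i$ at $\lfloor\ell/2\rfloor$. On a round $t$ of block $i$ with $\theta_i=y(t)$, add an independent random sign to $\theta_i$. On all other rounds leave $\theta$ unchanged. Then $\theta$ is a martingale with values in $[-1,\ell]^h$.

For $t$ in block $i$, let $g_t^-$ and $g_t$ be the values of $\theta_i-y(t)$ before and after the update, and set $x_t=\mathbf 1\{g_t>0\}$. After the last block, set $x_t=f_t$. Let $w^*$ be the final value of $w(\theta)$. The forecast $f_t$ is determined before the update of round $t$, and $x_t$ is determined just after it. Hence, for $t\le h\ell^3$,

$$
\mathbb E\big[\langle w^*,a(t)\rangle(x_t-f_t)\big]
=\mathbb E[g_tx_t-g_t^-f_t]
\ge\mathbb E\big[(g_t)_+-(g_t^-)_+\big]
=\tfrac12\,\mathbb P(\theta\text{ moves at }t).
$$

Let $J_i$ be the number of moves of $\theta_i$. Summing over $t$ and using $\|w^*\|_1\le\kappa$ gives

$$
\kappa\,\mathcal V_T(\zeta)\ge\tfrac12\sum_i\mathbb EJ_i.
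$$

Let $X_i$ be the total displacement of $\theta_i$, so that $\mathbb EX_i^2=\mathbb EJ_i$. If $\theta_i$ reaches $-1$ or $\ell$, it stays there, and $X_i^2\ge\ell^2/4$. Otherwise it moves in every sweep of its block, and $J_i\ge\ell^2$. Thus $2\,\mathbb EJ_i=\mathbb E[J_i+X_i^2]\ge\ell^2/4$, which proves the lemma. $\square$

**Theorem 14.** *For every power of two $h\le T$, there are binary calendar families $\zeta$ and $\zeta'$ such that*

$$
\mathcal V_T(\zeta)\ge\frac{h^{1/6}T^{1/3}}{128},\qquad
\mathcal V_T(\zeta')\lesssim\sqrt{h\log(2h)}.
$$

*Each has at most $h+\frac13\log_2T$ rules, and hereditary discrepancy between $\sqrt h/3$ and $C\sqrt h\log T$. Hence both inequalities in (1) are tight up to logarithmic factors, for every order of $D$ between $1$ and $\sqrt T$.*

**Proof.** Let $\ell$ be the largest power of two with $h\ell^3\le T$, and let $y(t)=t\bmod\ell$. Let $H$ be an $h\times h$ Hadamard matrix whose first row is all ones. The family $\zeta$ has $h$ rules $c_j$, with $c_j(t)=(1+H_{ji})/2$ on block $i$, and $\log_2\ell$ further rules giving the binary digits of $y(t)$. All rules vanish after the last block.

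For $\theta\in[-1,\ell]^h$, put $\alpha=H\theta/h$. On block $i$ we have

$$
\theta_i=\sum_j\alpha_j\big(2c_j(t)-c_1(t)\big),\qquad
\|\alpha\|_1\le\sqrt h\,\|\alpha\|_2=\|\theta\|_2\le\sqrt h\,\ell .
$$

The function $y$ is a combination of its digits with total weight less than $\ell$. So Lemma 13 applies with $\kappa=4\sqrt h\,\ell$, and gives $\mathcal V_T(\zeta)\ge\sqrt h\,\ell/64$. The first claim follows because $\ell\ge\frac12(T/h)^{1/3}$.

Let $\zeta'$ be the same construction with $\ell=1$. Only $h$ rounds matter, so Corollary 7 with horizon $h$ bounds its value. The case $h=1$ is trivial.

For either family, choose one round from each block and give these rounds signs $\sigma\in\{\pm1\}^h$. Since $\|H\sigma\|_2=h$, some row has $|(H\sigma)_j|\ge\sqrt h$. Then $c_j$ or $c_1$ has discrepancy at least $\sqrt h/3$. The upper bound on hereditary discrepancy follows from (2) and $\gamma_2(A)\le\sqrt N$. $\square$

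**Corollary 15.** *The following lower bounds hold for calendar rules.*

1. *There are two $[0,1]$-valued rules with $\mathcal V_T\gtrsim T^{1/3}$.*
2. *There is a sequence of real covariates on which thresholds have $\mathcal V_T\gtrsim T^{1/3}$.*
3. *The residue classes have $\mathcal V_T\gtrsim T^{1/3}/\log T$.*
4. *For $d\ge2$, there is a sequence of covariates in $\mathbb R^d$ on which halfspaces have $\mathcal V_T\ge c_dT^{1/2-1/(2d)}$, with $c_d>0$.*

**Proof.** The first three parts use Lemma 13 with $h=1$.

For parts 1 and 2, take $\ell=\lfloor T^{1/3}\rfloor$ and $y(t)=t\bmod\ell$. The rules are $1$ and $y/\ell$ in part 1. In part 2 they are $\mathbf 1\{y\ge j\}$ for $0\le j<\ell$, and $y$ is the sum of those with $j\ge1$. In both cases $\kappa=2\ell$ is admissible.

For part 3, let $\ell=2^j$ be the largest power of two with $\ell^3\le T$. Let $\beta_i(t)$ be the binary digit of $t$ with weight $2^i$, and set

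$$
y(t)=\sum_{i=0}^{j-1}2^{j-1-i}\beta_i(t).
$$

This is the bit reversal of $t\bmod\ell$, so it takes each value once in every sweep. The digit $\beta_i$ is a sum of $2^i$ residue classes modulo $2^{i+1}$. Hence $y$ has total weight $j\ell/2$. The constant rule is the residue class modulo $1$, so $\kappa=\ell(1+j/2)$ is admissible.

Part 4 follows from Lemma 12, because some set of $T$ points in $\mathbb R^d$ has discrepancy at least $c_dT^{1/2-1/(2d)}$ with respect to halfspaces [2, 8]. $\square$

## 7 Proofs

**Proof of Lemma 1.** Take $p=0$ and let $S_t=\sum_{i\le t}a(z_i)(x_i-f_i)$. Suppose the forecaster plays a minimizer in the definition of $(\mathcal T_{a(z_t)}\Omega_t^0)(S_{t-1})$. Then $\Omega_t^0(S_t)$ is a supermartingale for any choice of outcomes in $[0,1]$. For calendar rules there is no averaging over contexts, so it is nonincreasing on every sequence. This proves the upper bounds.

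Conversely, let Nature choose a maximizing $P_t$. Write $a=a(z_t)$, and let $\bar f$ be the mean of $q_t$. By Jensen's inequality, for each $x$,

$$
\mathbb E_{f\sim q_t}\,\Omega^0_t(S_{t-1}+(x-f)a)\ge\Omega^0_t(S_{t-1}+(x-\bar f)a).
$$

The right side is convex in $x$. Its maximum over $[0,1]$ is therefore attained in $\{0,1\}$, and this maximum is at least $(\mathcal T_a\Omega_t^0)(S_{t-1})$. With this choice of $x_t$, the process $\Omega^0_t(S_t)$ is a submartingale. $\square$

**Proof of Lemma 2.** Let

$$
\Lambda(s)=\frac1{2p}\log\sum_{i=1}^N\big(\exp(2ps_i)+\exp(-2ps_i)\big).
$$

Then $\Lambda\ge\|\cdot\|$ and $\Lambda(0)=L/(2p)$. For $\|a\|\le1$, the second derivative of $\Lambda$ along $a$ is at most $2p$, so

$$
\Lambda(s+ra)\le\Lambda(s)+r\langle\nabla\Lambda(s),a\rangle+pr^2.\tag{6}
$$

We show by backward induction that $\Omega^p_t(s+s')\le\Phi_t(s)+\Lambda(s')$ for all $s,s'$. For $t=T$ this follows from the triangle inequality.

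Assume it for $t$. Fix a column $a$ and an offset $|o|\le p$. Let $(u,v)$ attain the minimum in $(\mathcal D_a\Phi_t)(s)$ for this $o$, and put

$$
\omega=1-u-v,\qquad
\varphi=\mathbf 1\{\langle\nabla\Lambda(s'),a\rangle+o>0\},\qquad
f=u+\omega\varphi\in[0,1].
$$

For $x\in[0,1]$, write $x-f=r+r'$, where $r=(u+v)x-u\in[-u,v]$ and $r'=\omega(x-\varphi)$. The choice of $\varphi$ gives $r'(\langle\nabla\Lambda(s'),a\rangle+o)\le0$. Also $(r')^2\le\omega$. By the induction hypothesis and (6),

$$
\begin{aligned}
\Omega^p_t(s+s'+(x-f)a)+o(x-f)
&\le\Phi_t(s+ra)+or+\Lambda(s'+r'a)+or'\\
&\le\Phi_t(s+ra)+or+p\omega+\Lambda(s')\\
&\le(\mathcal D_a\Phi_t)(s)+\Lambda(s').
\end{aligned}
$$

Thus $(\mathcal T_a\Omega_t^p)(s+s')\le(\mathcal D_a\Phi_t)(s)+\Lambda(s')$. Averaging over the context and maximizing over $P$ completes the induction. The lemma is the case $t=0$, $s=s'=0$. $\square$

**Proof of Lemma 3.** Let $F(s)=\Phi(s+a)-\Phi(s)$, and let $\chi$ be the projection of $\mathbb R$ onto $[-p,2p]$. We first show that

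$$
(\mathcal D_a\Phi)(s)-\Phi(s)\le\chi(F(s))-\chi(F(s-a)).\tag{7}
$$

The right side is nonnegative, by convexity. Fix $|o|\le p$. The three choices $(u,v)=(0,0),(1,0),(0,1)$ show that, for this $o$, the minimum defining $(\mathcal D_a\Phi)(s)$ exceeds $\Phi(s)$ by at most

$$
\min\big\{p,\ (-F(s-a)-o)_+,\ (F(s)+o)_+\big\}.
$$

This vanishes unless $F(s-a)<-o<F(s)$. In that case $\chi(F(s-a))\le-o$ and $\chi(F(s))=\min\{F(s),2p\}$. The right side of (7) is then at least $\min\{F(s)+o,\,p\}$. This proves (7).

Next we replace the shift by $a$ with a shift by $2b$. Let

$$
\Delta(s)=\Ph(s+e)+\Phi(s-e)-2\Phi(s)\ge0,\qquad \bar\Delta=\min\{\Delta,3p\}.
$$

Since $a=b+e$, convexity gives

$$
F(s-a)-F(s-2b)=\Phi(s)+\Phi(s-2b)-\Phi(s-b-e)-\Phi(s-b+e)\ \ge\ -\Delta(s-b).
$$

The function $\chi$ is nondecreasing and 1-Lipschitz, and its range has length $3p$. So (7) implies

$$
(\mathcal D_a\Phi)(s)-\Phi(s)\le\chi(F(s))-\chi(F(s-2b))+\bar\Delta(s-b).
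$$

Replace $s$ by $s+G$ and take expectations. Write $\tau=\mathrm{TV}(G,G+b)$. Both $\chi\circ F$ and $\bar\Delta$ take values in intervals of length $3p$. Moreover, $\mathrm{TV}(G,G-2b)\le2\tau$ and $\mathrm{TV}(G,G-b)=\tau$. Therefore

$$
\mathbb E\,(\mathcal D_a\Phi)(s+G)\le\mathbb E\big[\Phi(s+G)+\Delta(s+G)\big]+9p\tau .
$$

Finally, $\Phi(s\pm e)\le\frac12\big(\Phi(s)+\Phi(s\pm2e)\big)$ for every $s$. Adding these two inequalities gives $\Phi(s)+\Delta(s)\le\mathbb E_\epsilon\Phi(s+2\epsilon e)$, which completes the proof. $\square$

**Proof of Lemma 4.** If $M=1$, then $P=\lambda_t$ and the claim is immediate. Otherwise write $\lambda_t=\frac1MP+(1-\frac1M)P'$, where $P'$ is a distribution.

Let $\Theta_j=\mathcal A_t^j\Phi$ and $\Theta=\mathbb E_{z\sim P}\mathcal D_{a(z)}\Phi$. By (4) and monotonicity, $\mathcal D_a\Theta_{j-1}$ dominates both $\mathcal D_a\Phi$ and $\Theta_{j-1}$. Hence

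$$
\Theta_j\ge\tfrac1M\Theta+\big(1-\tfrac1M\big)\Theta_{j-1}.
$$

Since $\Theta-\Theta_0\le p$ by (4), we conclude that $\Theta-\Theta_m\le(1-1/M)^mp\le p/T$. $\square$

**Proof of Theorem 6.** We combine Theorem 5 with randomized rounding and a fixed-point step, as in [16, 11]. Put $p=L/U$ and $L'=\log(2|\xi|)$.

The forecaster computes a point $\bar f_t\in[0,1]$. It then draws $f_t$ from the two neighboring grid points, with mean $\bar f_t$. For a signed rule $c\in\xi\cup(-\xi)$, let $c_t(\bar f)$ be the expected value of $c$ on round $t$ when the point $\bar f$ is rounded in this way. Given the history and the context, this is a continuous function of $\bar f$.

Run exponential weights on the signed rules with gains $c_t(\bar f_t)(x_t-\bar f_t)\in[-1,1]$. Let $\pi_t$ be its weights, and set $o_t(\bar f)=p\sum_c\pi_t(c)c_t(\bar f)\in[-p,p]$. The standard regret bound [7, Theorem 2.2] gives

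$$
\sum_to_t(\bar f_t)(x_t-\bar f_t)\ \ge\ p\max_{c\in\xi}\Big|\sum_tc_t(\bar f_t)(x_t-\bar f_t)\Big|-p\sqrt{2TL'}.\tag{8}
$$

Let $S_t=\sum_{i\le t}a(z_i)(x_i-\bar f_i)$, and consider the correspondence

$$
\bar f\ \longmapsto\ \operatorname*{arg\,min}_{f\in[0,1]}\ \max_{x\in[0,1]}\Big[\Omega_t^p\big(S_{t-1}+(x-f)a(z_t)\big)+o_t(\bar f)(x-f)\Big].
$$

It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we take as $\bar f_t$. By the definition of $\Omega^p_{t-1}$, the process $\Omega_t^p(S_t)+\sum_{i\le t}o_i(\bar f_i)(x_i-\bar f_i)$ is then a supermartingale. Theorem 5 and (8) yield

$$
\mathbb E\|S_T\|+p\,\mathbb E\max_{c\in\xi}\Big|\sum_tc_t(\bar f_t)(x_t-\bar f_t)\Big|\le14U+p\sqrt{2TL'}.\tag{9}
$$

It remains to account for the rounding. The variables $f_t-\bar f_t$ are martingale differences bounded by $1/K$. By the Hoeffding-Azuma maximal bound,

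$$
\mathbb E\,\mathbf R_T(\zeta)\le\mathbb E\|S_T\|+\sqrt{2TL}/K .
$$

For $c\in\xi$, let $\hat c_t$ be its realized value on round $t$. Then

$$
\hat c_t(x_t-f_t)=c_t(\bar f_t)(x_t-\bar f_t)+\big(\hat c_t-c_t(\bar f_t)\big)(x_t-\bar f_t)+\hat c_t(\bar f_t-f_t).
$$

The middle terms are martingale differences bounded by $2$, because $x_t$ is chosen before $f_t$ is drawn. The last terms are bounded by $1/K$. So $\mathbb E\,\mathbf R_T(\xi)$ exceeds the expected maximum in (9) by at most $2\sqrt{2TL'}+T/K$. Since $U\ge\sqrt L\,T^{1/3}$, both $\sqrt{TL}/K$ and $pT/K$ are at most $U$. This proves the first statement.

For the second, let $\xi$ consist of all $\pm1$-valued functions of the grid forecast. Then $\mathbf R_T(\xi)$ is the $\ell_1$ calibration error, and $\sqrt{TL'}\lesssim T^{2/3}\le U^2/L$. The right side of the first statement is thus $O(U)$, and both terms on its left side are nonnegative. $\square$
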